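# The Computational Complexity of Reliable Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing the parts of a system so that it works with at least a given probability. Fix any family of systems whose components fail independently. We prove that designing a series connection of such systems, with parallel spare parts and under a cost limit and a weight limit, is complete for NP with an oracle that evaluates the reliability of the family. Completeness holds under Turing reductions in general, and under many-one reductions whenever the reliability is easy to compute with all components at probability 1/2. Any #P-hardness proof for evaluation therefore yields $\mathrm{NP}^{\mathrm{PP}}$-hardness of design. For communication networks one budget is enough: deciding whether an affordable set of links attains a given all-terminal reliability is $\mathrm{NP}^{\mathrm{PP}}$-complete, even in simple graphs whose links all work with probability 1/2. Throughout, costs and thresholds are exact numbers written in binary.

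## 1. Introduction

Many problems of decision making under uncertainty come in pairs. One asks for the success probability of a given plan or design, and the other asks whether a sufficiently good one exists. Littman, Goldsmith, and Mundhenk (1998) determined the complexity of many such pairs in probabilistic planning. They observed a pattern: when evaluation is complete for a class $\mathcal C$, existence tends to be complete for $\mathrm{NP}^{\mathcal C}$. They also proposed that $\mathrm{NP}^{\mathrm{PP}}$ describes two tasks outside planning, finding explanations in belief networks and designing robust communication networks.

Park and Darwiche (2004) confirmed the first proposal. We know of no proof of the second. Evaluating network reliability is #P-hard (Valiant, 1979; Provan & Ball, 1983), and several budgeted reliability problems are NP-hard (Chern, 1992; Ke et al., 2019). These bounds leave open whether a polynomial number of exact evaluations suffices to find the best design.

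The obstacle is the way reliability is proved hard. A planning domain or a belief network can simulate a Boolean formula, so that its success probability is proportional to the number of satisfying assignments. A communication network cannot do this unless P = NP, because it is easy to tell whether its reliability is zero. Hardness proofs instead evaluate several networks and combine the answers by interpolation, with coefficients of both signs. Such a computation needs exact values. A designer who meets a threshold certifies only a lower bound.

We show that one lower bound can certify polynomially many exact values. The argument uses only that reliability is affine in each component's probability, that reliabilities multiply in series, and that one value is known in advance. It never looks inside the hardness proof for evaluation. This turns the pattern of Littman et al. into a theorem for the design model defined below, whatever the complexity of evaluation. With one further construction, it proves their proposal about networks.

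The closest structural result is that of Torán (1991), who showed that an $\mathrm{NP}^{\mathrm{PP}}$ machine needs only one positive query. That proof uses closure properties of counting classes, and the resulting query is not an instance of a given reliability problem. The idea of making a truthful report the unique maximizer is familiar from proper scoring rules, which Azar and Micali (2012) applied to #P. Our test also borrows the restriction of a polynomial to a line (Lipton, 1991) and the variable-by-variable checking of claims (Lund, Fortnow, Karloff, & Nisan, 1992). Grüne and Wulf (2023) prove lifting theorems of a similar spirit within the polynomial hierarchy, for a structured class of reductions.

### 1.1 System Representations

A *family* $f$ is a sequence of Boolean functions $f_n:\{0,1\}^{m_n}\to\{0,1\}$, none identically zero. The number $m_n\ge1$ must be computable in unary in time polynomial in $n$. The value of $f_n$ says whether the system works, given which components work. We do not assume that $f_n$ is monotone or easy to compute.

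The *reliability* $Z_n(p)$ is the probability that $f_n=1$ when component $e$ works with probability $p_e$, independently of the others. It is a multilinear polynomial in $p$. We call $f$ *anchored* if $Z_n(\frac12,\dots,\frac12)$ can be computed in time polynomial in $n$.

For example, the components may be the edges of a complete graph, with $f_n$ testing connectivity. Other graphs are obtained by setting some probabilities to zero. This family is anchored, since connected labeled graphs can be counted by a standard recurrence.

### 1.2 Example

Suppose the reliability $Z(p)$ of a system depends on one adjustable component, and we know that $Z(0.5)=0.4$. Someone claims that $Z(0.6)=0.45$. Because $Z$ is affine,
$$\tfrac49\,Z(0.6)+\tfrac59\,Z(0.42)=0.4 .$$
We have chosen the second point so that the two summands are equal exactly when the claim is true. Two numbers with a fixed sum have the largest product when they are equal. Hence $Z(0.6)\,Z(0.42)\le0.162$, with equality if and only if the claim holds.

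A series connection of two copies of the system therefore reaches reliability $0.162$ precisely when the claim is exact. Overstatements and understatements both fail.

### 1.3 Evaluation and Design Problems

The problem $\mathrm{Eval}(f)$ is to compute $Z_n(p)$ exactly, given $n$ in unary and a rational probability vector $p$.

The problem $\mathrm{Design}(f)$ is a form of redundancy allocation under cost and weight limits (Fyffe, Hines, & Lee, 1968). An instance is organized as follows.

- The system is a list of independent *subsystems*, all of which must work. Each is a copy of some $f_n$ or a single component.
- Each component is a bank of independent *parts*, and works if at least one part works.
- Each part must be installed in one of two *versions*. A version has a rational probability of working, a cost, and a weight.

Given a cost limit, a weight limit, and a threshold $\theta$, the question is whether some choice of versions respects both limits and has reliability at least $\theta$.

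*Reliable network design* is the usual topological design problem (see Jan, Hwang, & Chen, 1993). We are given an undirected graph of candidate links, each with a cost and a probability of working, together with a budget and a threshold $\theta$. The question is whether some set of links within the budget keeps all vertices connected with probability at least $\theta$. A link is *fair* if it works with probability $1/2$.

Costs, weights, and budgets are nonnegative integers, and $\theta$ is rational. All are written in binary.

### 1.4 Complexity Classes

We write $\mathrm{NP}^{\mathrm{Eval}(f)}$ for the languages accepted in nondeterministic polynomial time with an oracle for the function $\mathrm{Eval}(f)$. A function is *#P-equivalent* if it is polynomial-time Turing equivalent to counting satisfying assignments. When $\mathrm{Eval}(f)$ is #P-equivalent, $\mathrm{NP}^{\mathrm{Eval}(f)}=\mathrm{NP}^{\mathrm{PP}}$. Completeness refers to polynomial-time many-one reductions unless we say otherwise.

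### 1.5 Results Summary

Table 1 lists the results. The evaluation column is earlier work. Each $\mathrm{NP}^{\mathrm{PP}}$ entry rules out a polynomial-time design algorithm even with free exact evaluation, unless $\mathrm{NP}^{\mathrm{PP}}=\mathrm{P}^{\mathrm{PP}}$.

| Systems | Limits | Evaluation | Design is complete for | Reference |
|---|---|---|---|---|
| any anchored family $f$ | two | $\mathrm{Eval}(f)$ | $\mathrm{NP}^{\mathrm{Eval}(f)}$ | Section 3 |
| any family $f$ | two | $\mathrm{Eval}(f)$ | $\mathrm{NP}^{\mathrm{Eval}(f)}$ (T) | Section 3 |
| all-terminal networks | one | #P-equivalent | $\mathrm{NP}^{\mathrm{PP}}$ | Section 4 |
| planar all-terminal networks | one | #P-equivalent | $\mathrm{NP}^{\mathrm{PP}}$ (T) | Section 4 |
| two-terminal networks | two | #P-equivalent | $\mathrm{NP}^{\mathrm{PP}}$ | Section 5 |
| safe database queries | two | polynomial time | NP | Section 5 |
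| unsafe database queries | two | #P-equivalent | $\mathrm{NP}^{\mathrm{PP}}$ (T) | Section 5 |

Table 1: Summary of results. Rows with two limits use the model $\mathrm{Design}(f)$, and (T) marks Turing reductions.

## 2. Certifying Exact Values

We first extend the example to many variables. We work with formal power series in an indeterminate $\eta$, which later becomes a small number. A series in $1+\eta\mathbb Z[[\eta]]$ has its inverse in the same set.

Let $P$ be a multilinear integer polynomial in $m$ variables with $A=P(0)>0$, and put $Y=P/A$. Fix $v\in\mathbb Z^m$ and let $t=A\eta v$. The *true values* are
$$h_e=Y(t_1,\dots,t_e,0,\dots,0),\qquad 0\le e\le m .$$
Each is an integer polynomial in $\eta$ of degree at most $m$ with constant term 1, and $h_0=1$.

A list of *claims* consists of any polynomials $g_1,\dots,g_m$ of this same form. Put $g_0=1$ and $k_e=m+1-e$. For $1\le e\le m$, define
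$$D_e=(k_e+1)g_e-k_eg_{e-1},\qquad s_e=-\frac{k_e\,g_{e-1}\,t_e}{D_e},$$
$$h'_e=Y(t_1,\dots,t_{e-1},s_e,0,\dots,0).$$
Since $D_e$ has constant term 1, we have $s_e\in A\eta\,\mathbb Z[[\eta]]$. The *score* of the claims is
$$T=\frac{h_m}{g_m}\prod_{e=1}^m\frac{h'_e\,D_e}{g_{e-1}\,g_e}. \tag{1}$$
It is a product of $m+1$ values of $Y$ and a correction factor. Both the evaluation points and the correction factor can be computed from $A$, $v$, and the claims.

**Lemma 1** *If $g_e=h_e$ for all $e$, then $T=1$. Otherwise $T\neq1$, and the lowest nonzero term of $T-1$ has a negative coefficient and degree at most $2m$.*

**Proof:** The definitions give
$$k_eg_{e-1}t_e+D_es_e=0\qquad\text{and}\qquad k_eg_{e-1}+D_e=(k_e+1)g_e .$$
Since $Y$ is affine in its $e$th argument, it follows that
$$k_eg_{e-1}h_e+D_eh'_e=(k_e+1)\,g_eh_{e-1}.$$
Write $z_e=h_e/g_e$ and $z'_e=h'_eD_e/(g_{e-1}g_e)$. Dividing by $g_{e-1}g_e$ yields
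$$z'_e=k_{e-1}z_{e-1}-k_ez_e. \tag{2}$$
The sum over $e$ telescopes. As $k_0=m+1$, $k_m=1$, and $z_0=1$, we obtain
$$z'_1+\dots+z'_m+z_m=m+1 .$$
The score is the product of these $m+1$ series. Write them as $1+\delta_1,\dots,1+\delta_{m+1}$. Each $\delta_i$ has constant term zero, and $\sum_i\delta_i=0$.

If all claims are true, Equation 2 shows that every $\delta_i$ vanishes. Otherwise, let $e$ index the first false claim. Then $z'_e-1=k_e(g_e-h_e)/g_e$, which has a nonzero term of degree at most $m$.

Let $\nu\le m$ be the least degree occurring in any $\delta_i$, and let $a_i$ be the coefficient of $\eta^\nu$ in $\delta_i$. Expanding the formal logarithm gives
$$\log T=\sum_i\delta_i-\frac12\sum_i\delta_i^2+\cdots=-\frac12\Big(\sum_i a_i^2\Big)\eta^{2\nu}+\text{higher terms}.$$
The series $T-1$ has the same lowest term. ∎

We now use the score to check an entire oracle computation. Call $P_1,P_2,\dots$ *admissible* if each $P_n$ is a multilinear integer polynomial in $m_n$ variables, with $m_n$ as in Section 1.1, its coefficients have polynomially many bits, and $A_n=P_n(0)$ is positive. An oracle for the sequence returns $P_n(q)$, given $n$ in unary and a rational point $q$.

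**Theorem 2** *Let $L$ be accepted in nondeterministic polynomial time with an oracle for an admissible sequence. Given an input $u$, and the numbers $A_n$ for $n$ up to a polynomial in $|u|$, one can compute in polynomial time indices $n_1,\dots,n_N$, positive integers $d$ and $b$ of polynomial magnitude, and a Boolean circuit with the following behavior.*

*On input $y$, the circuit either rejects, or accepts and outputs integer polynomials $t_0$ and $t_{i,e}$ for $i\le N$ and $e\le m_{n_i}$. These have degree at most $d$ and constant term zero. Put*
$$\Pi_y(\eta)=\big(1+t_0(\eta)\big)\prod_{i=1}^N\frac{P_{n_i}\big(t_{i,1}(\eta),\dots,t_{i,m_{n_i}}(\eta)\big)}{A_{n_i}} .$$
*For every real $\eta$ with $0<\eta\le2^{-b}$:*

1. *every output polynomial has absolute value at most $1/4$ at $\eta$;*
2. *if $u\in L$, some accepted $y$ has $\Pi_y(\eta)\ge1-\eta^d/4$;*
3. *if $u\notin L$, every accepted $y$ has $\Pi_y(\eta)\le1-3\eta^d/4$.*

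**Proof:** Clock the oracle machine so that it stops within $\tau=\mathrm{poly}(|u|)$ steps whatever answers it receives. For each pair $(\ell,n)$ with $\ell,n\le\tau$, create a *block* of $m_n+1$ copies of $P_n$. Let $d=2\max_{n\le\tau}m_n$.

The string $y$ contains the machine's nondeterministic choices and a list of claims for each block. The circuit simulates the machine. Suppose the $\ell$th query asks for $P_n(q)$. Write $q=v/M$ with $v$ integral and $M$ a positive integer, assign $v$ to block $(\ell,n)$, and answer with
$$A_n\,g_{m_n}\!\big(1/(A_nM)\big).$$
This equals $P_n(q)$ if the claim $g_{m_n}$ is true. Blocks that receive no query are assigned $v=0$. Queries have polynomial length, so the true values have coefficients of polynomial length. We reserve that much space in $y$ for the claims.

The circuit accepts if the simulated machine accepts. It then outputs the $m_n+1$ evaluation points of Equation 1 for each block. It also outputs $t_0$, where $1+t_0$ is the product of the correction factors of all blocks. Every series is cut off after degree $d$. Products and inverses of integer series with constant term 1 can be computed to this order in polynomial time, so the circuit has polynomial size.

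Modulo $\eta^{d+1}$, the polynomial $\Pi_y$ is the product of the scores of the blocks. Its coefficients are integers, because every argument of a copy of $P_n$ is a multiple of $A_n$. Choose a polynomially bounded $b$ so that, for every accepted $y$, the absolute values of the coefficients of $\Pi_y$ sum to at most $2^{b-2}$, and likewise for each output polynomial. This gives property 1.

If $u\in L$, take an accepting computation and true claims. By Lemma 1, $\Pi_y\equiv1$ modulo $\eta^{d+1}$. Hence $|\Pi_y(\eta)-1|\le2^{b-2}\eta^{d+1}\le\eta^d/4$.

If $u\notin L$, every accepted $y$ contains a false claim, since otherwise all the simulated answers would be correct. By Lemma 1, each score either equals 1 or first differs from 1 by a negative term of degree at most $d$, and some score is of the second kind. Thus the lowest term of $\Pi_y-1$ has degree $k\le d$ and a negative integer coefficient. It follows that
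$$\Pi_y(\eta)\le1-\eta^k+\eta^k/4\le1-3\eta^d/4 .$$
∎

The circuit does not depend on the numerical value of $\eta$. Section 4 relies on this by choosing $\eta$ after the circuit has been encoded.

## 3. Series Systems

To obtain a design problem from Theorem 2, we let the two limits enforce the computation of the circuit and let the spare parts produce the required probabilities.

**Theorem 3** *For every family $f$, the problem $\mathrm{Design}(f)$ is complete for $\mathrm{NP}^{\mathrm{Eval}(f)}$ under polynomial-time Turing reductions. If $f$ is anchored, it is complete under many-one reductions.*

**Proof:** For membership, guess the versions, check the limits, evaluate each subsystem with the oracle, and multiply.

For hardness, let $L\in\mathrm{NP}^{\mathrm{Eval}(f)}$ and define
$$P_n(t)=2^{m_n}Z_n\big(\tfrac12+t_1,\dots,\tfrac12+t_{m_n}\big).$$
This is a sum of products $\prod_e(1\pm2t_e)$, one for each working state, so the sequence is admissible. Its oracle answers queries to $\mathrm{Eval}(f)$.

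If $f$ is anchored, we compute the numbers $A_n$ directly. Otherwise we find them by binary search, using $\mathrm{Design}(f)$ on instances in which every component has probability $1/2$. This is the only use of a Turing reduction.

Apply Theorem 2 to the input $u$, with $\eta=2^{-b}$. Use one subsystem $f_{n_i}$ for each $i$, and one extra component. An accepted $y$ specifies target probabilities $\frac12+t_{i,e}(\eta)$ for the subsystems and $(1+t_0(\eta))/2$ for the extra component. All lie in $[\frac14,\frac34]$. With these probabilities the reliability is $R\,\Pi_y(\eta)$, where
$$R=\tfrac12\prod_i A_{n_i}2^{-m_{n_i}} .$$

Give each component two parts for each $j=1,\dots,k$. Version 0 of such a part never works, and version 1 works with probability $2^{-j}$. To approximate a failure probability $q\in[\frac14,\frac34]$, go through the parts in order of $j$. Choose version 1 whenever the bank's failure probability $q'$ stays at least $q$.

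After stage $j$ we have $1-2^{-j}<q/q'\le1$. Two parts suffice at the first stage because $q\ge1/4$. They suffice at later stages because $(1-2^{-j-1})^3\le1-2^{-j}$. Each component is therefore within $2^{-k}$ of its target. Changing one probability changes the reliability by at most the same amount, so a polynomially large $k$ makes the total error less than $R\eta^d/8$.

Extend the circuit to output these choices of versions on distinct wires. Apply Lemma 8 of the Appendix to obtain bits $x_1,\dots,x_J$, integers $w_{j,\beta}$, and a target $B_0$. Identify the new output bits with their parts. For every other bit, add to any bank a part that never works in either version.

Let $w_{\max}$ be the largest $w_{j,\beta}$. Give version $\beta$ of part $j$ cost $w_{j,\beta}$ and weight $w_{\max}-w_{j,\beta}$. Set the limits to $B_0$ and $Jw_{\max}-B_0$. (If the latter is negative, the circuit accepts nothing, and we output a fixed negative instance.) Both limits hold exactly when the total cost is $B_0$, that is, when the versions describe an accepting computation.

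By Theorem 2, a permitted design has reliability at least $\theta=R(1-\eta^d/2)$ if and only if $u\in L$. ∎

If $f_n$ can be computed in polynomial time, then $\mathrm{Eval}(f)$ reduces to #P by clearing denominators. This gives the following.

**Corollary 4** *Suppose $f$ is computable in polynomial time and $\mathrm{Eval}(f)$ is #P-hard under Turing reductions. Then $\mathrm{Design}(f)$ is $\mathrm{NP}^{\mathrm{PP}}$-complete under Turing reductions, and under many-one reductions if $f$ is anchored.*

## 4. Communication Networks

In Theorem 3, the weight limit forces the designer to spend the cost budget exactly. With a single budget, spending less must instead be punished by a loss of reliability. We arrange this by giving each purchase two effects. The larger is nearly proportional to its price, and the much smaller one carries the test of Theorem 2.

We use the standard series-parallel calculus. For a network with two terminals, let $c>0$ be the probability that it is connected. Let $cr$ be the probability that it has exactly two components, each containing one terminal. We call $r$ its *odds*. A single link with odds $r$ works with probability $1/(1+r)$.

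When such a network replaces an edge of a larger graph, every other outcome disconnects the whole graph. The following rules result.

- The network acts as a single link with odds $r$, except that the overall reliability is multiplied by $c(1+r)$.
- In a series connection, the values $c$ multiply and the odds add.
- Adding a fair link in parallel changes $(c,r)$ to $\big(c(1+r/2),\ r/(2+r)\big)$.

For a connected graph $H$, possibly with loops, define
$$C_H(r)=\sum_{F:\ H-F\text{ connected}}\ \prod_{e\in F}r_e ,$$
where $F$ ranges over sets of edges. If every edge $e$ is replaced by a network with parameters $(c_e,r_e)$, the all-terminal reliability is
$$C_H(r)\prod_e c_e. \tag{3}$$

The next lemma lets us prescribe the effects of one purchase on $c$ and on $r$ separately. All constants implicit in $O(\cdot)$ are absolute.

**Lemma 5** *There is a constant $\gamma>0$ with the following property. Let $0<\omega\le1$, $0<\zeta\le\gamma\omega$, and $|\Delta-\zeta|\le\zeta^2$. Then some series-parallel network, with three permanent links and one optional fair link, has $c\ge1/4$ and $r\le\omega/2$ without the optional link. Adding that link lowers $r$ by $\Delta$ and multiplies $c$ by $e^{\zeta(1+\omega)}$.*

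**Proof:** Put the optional link in parallel with a link of odds $a$. Put the pair in series with a link of odds $X-a$, and put the result in parallel with a permanent fair link. We choose $X\in[\omega/2,\omega]$ and $a$ below. Without the optional link the odds are $X/(2+X)\le\omega/2$, and $c\ge1/4$.

Buying the optional link lowers the odds of the inner series connection from $X$ to $X-\delta$, where $\delta=a(1+a)/(2+a)$. The odds of the whole network then fall by $2\delta/((2+X)(2+X-\delta))$. This equals $\Delta$ when
$$\delta=\frac{\Delta(2+X)^2}{2+\Delta(2+X)} .$$
For each $X$ this determines a positive $a=2\delta+O(\zeta^2)$, and $a<X/2$ if $\gamma$ is small.

The purchase multiplies $c$ by $e^{\kappa(X)}$, where
$$\kappa(X)=\log\Big(1+\frac a2\Big)+\log\Big(1-\frac{\delta}{2+X}\Big)=\zeta(1+X)\Big(1+\frac X2\Big)+O(\zeta^2).$$
The product $(1+X)(1+X/2)$ is at most $1+7\omega/8$ at $X=\omega/2$, and at least $1+3\omega/2$ at $X=\omega$. For small $\gamma$, continuity gives an $X$ with $\kappa(X)=\zeta(1+\omega)$. ∎

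The function $\kappa$ has bounded derivative, so bisection meets this target to any polynomial number of bits in polynomial time.

**Theorem 6** *Reliable network design is $\mathrm{NP}^{\mathrm{PP}}$-complete, even for simple graphs in which every link is fair.*

**Proof:** For membership, guess the links and evaluate the result with a #P oracle.

For hardness, let $P_n(t)=C_{K_{n+1}}(\mathbf 1+t)$. This sequence is admissible. Its oracle computes the reliability of any graph $G$ on $n+1$ vertices: give the edges of $G$ their odds, give the $k$ missing edges a common variable, extract the coefficient of degree $k$ by interpolation, and apply Equation 3. The oracle is therefore #P-hard (Provan & Ball, 1983), and Theorem 2 applies to every $L\in\mathrm{NP}^{\mathrm{PP}}$.

The numbers of connected labeled graphs with given numbers of vertices and edges can be computed in polynomial time, by the recurrence that conditions on the component of the first vertex. In particular, we can compute $A_n$. Apply Theorem 2 to an input $u$.

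*The underlying graph.* Form $H$ by gluing $K_{n_1+1},\dots,K_{n_N+1}$ and one loop at a common vertex. Let
$$\Phi(t)=C_H(\mathbf 1+t)/C_H(\mathbf 1).$$
This polynomial factors over the glued pieces, and the loop contributes $1+t_{\rm loop}/2$. Thus $\Phi(t)=\Pi_y(\eta)$ when the edges of the complete graphs receive the values $t_{i,e}(\eta)$ and the loop receives $2t_0(\eta)$.

Let $F$ be uniformly distributed among the edge sets for which $H-F$ is connected, and put $\mu_e=\Pr(e\in F)$. By symmetry, the graph counts above give every $\mu_e$ in polynomial time. Since $\Phi(t)$ is the expectation of $\prod_{e\in F}(1+t_e)$,
$$\log\Phi(t)=\sum_e\mu_et_e+O(\|t\|_1^2)\qquad\text{for }\|t\|_1\le1/4. \tag{4}$$

*Encoding the circuit.* Have the circuit output each coefficient as a difference of two binary numbers, on distinct wires. Lemma 8 gives bits $x_1,\dots,x_J$, *items* $I=(j,\beta)$ with sizes $w_I$, and a target $B_0$. Call a set of items *valid* if its sizes sum to $B_0$. Valid sets contain one item for each bit and describe accepting computations.

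Assign each bit $j$ an edge $e(j)$ and an amplitude $\varepsilon_j$, so that the value required on edge $e$ is
$$\sum_{j:\,e(j)=e}\varepsilon_jx_j .$$
A coefficient bit has amplitude $\pm2^l\eta^k$ with $k\ge1$. Other bits have amplitude zero and are assigned to the loop. Let $J_e$ be the number of bits assigned to $e$.

Put $Q=1+B_0+\sum_Iw_I$, and let $\Lambda$ be $Q$ times a common denominator of the $\mu_e$. Define prices and a budget by
$$W_{(j,\beta)}=\Lambda(1-\mu_{e(j)})+w_{(j,\beta)},\qquad B=\sum_j\Lambda(1-\mu_{e(j)})+B_0 .$$
A valid set has price $B$. Conversely, a set of price $B$ has total size congruent to $B_0$ modulo $Q$, and so it is valid.

Let $\zeta=\gamma'/(J^2\Lambda)$ for a sufficiently small rational constant $\gamma'>0$. None of $J$, $\Lambda$, and $\zeta$ depends on $\eta$. We may therefore now choose a rational $\eta>0$, with polynomially many bits, such that
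$$\eta\le2^{-b},\qquad \eta\le\zeta/(4\Lambda),\qquad |\varepsilon_j|\le\zeta^2\ \text{ for all }j .$$

*The network.* For each item $I=(j,\beta)$, take the network of Lemma 5 with
$$\omega_I=w_I/\Lambda,\qquad \Delta_I=\zeta-\beta\varepsilon_j .$$
Its optional link costs $W_I$. Replace each edge $e$ of $H$ by the series connection of its items' networks and one permanent padding link. Choose the padding so that the total odds are $1+\zeta J_e$ when nothing is bought. This is possible because the items contribute odds of at most $\sum_I\omega_I/2<1/2$. Permanent links are free, so we may assume that they are all installed.

If the set $S$ of items is bought, edge $e$ has odds $1+t_e(S)$, where
$$t_e(S)=\zeta J_e-\sum_{I\in S\text{ on }e}\Delta_I .$$
Let $R$ be $e^{\zeta(J+B_0/\Lambda)}C_H(\mathbf 1)$ times the product of the values $c_e$ before any purchase. Then $R\ge2^{-\mathrm{poly}(|u|)}$. By Equation 3 and Lemma 5, the reliability $\mathrm{Rel}(S)$ satisfies
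$$\log\frac{\mathrm{Rel}(S)}{R}=\zeta\sum_{I\in S}\Big(1+\frac{w_I}\Lambda\Big)-\zeta\Big(J+\frac{B_0}\Lambda\Big)+\log\Phi(t(S)). \tag{5}$$

Suppose $S$ is valid and describes the computation on $y$. The first two terms of Equation 5 cancel, and $t_e(S)=\sum_{j:\,e(j)=e}\varepsilon_jx_j$. Hence
$$\mathrm{Rel}(S)=R\,\Pi_y(\eta).$$

For arbitrary $S$ we have $\|t(S)\|_1=O(J\zeta)$ and $\Delta_I=\zeta+O(\zeta^2)$. Substituting Equation 4 into Equation 5 gives
$$\log\frac{\mathrm{Rel}(S)}{R}=\frac\zeta\Lambda\Big(\sum_{I\in S}W_I-B\Big)+O(J^2\zeta^2).$$
An affordable set that is not valid has price at most $B-1$. By the choices of $\zeta$ and $\eta$, its reliability is at most
$$Re^{-\zeta/(2\Lambda)}\le R(1-3\eta^d/4).$$

Theorem 2 now shows that the best affordable reliability is at least $R(1-\eta^d/4)$ if $u\in L$, and at most $R(1-3\eta^d/4)$ otherwise.

*Making the links fair.* The gap just obtained is at least $2^{-\mathrm{poly}(|u|)}$. It therefore suffices to meet the targets of Lemma 5, and to realize the odds of the permanent links, to polynomially many bits.

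A bundle of $i$ parallel fair links has odds $1/(2^i-1)$, and consecutive values differ by a factor of at most 3. A greedy series connection of $O(k)$ bundles, each of size at most $k$, thus approximates any odds in $(0,2]$ to within $2^{1-k}$. Replace each permanent link by such a chain of free links. Apart from the approximation error, this multiplies the reliability of every design by one computable constant.

To make the graph simple, insert in series with every link a free network consisting of $k'$ internally disjoint paths of two fair links. Up to another computable constant, this network acts as a link that fails with probability $(2/3)^{k'}$. Taking first $k$ and then $k'$ polynomially large preserves the gap. Finally, choose a rational threshold near the middle of the rescaled gap. ∎

Complete graphs were used only for the #P-hardness of their oracle and for computing $A_n$ and $\mu_e$. A Turing reduction can obtain these numbers by asking for them.

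**Corollary 7** *Reliable network design for simple planar graphs with fair links is $\mathrm{NP}^{\mathrm{PP}}$-complete under polynomial-time Turing reductions.*

**Proof:** Replace the complete graphs by square grids. Every connected planar graph can be obtained, in polynomial time, from a grid of polynomial size by contracting and deleting edges. Contraction sets an edge's odds to zero, and deletion is the coefficient extraction used above. Counting connected spanning subgraphs of planar graphs is #P-hard (Vertigan, 2005), so the grid oracle is #P-hard.

The numbers $A_n$ and $\mu_e$ are determined by the reliabilities of grids with at most one edge removed. Binary search on design instances with zero costs finds these exactly. Every subsequent step in the proof of Theorem 6 preserves planarity. ∎

## 5. Applications

Corollary 4 needs no gadgets specific to the family. We illustrate this with three known evaluation results. Design in this section means the model $\mathrm{Design}(f)$, with its series connections, spare parts, and two limits.

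### 5.1 Two-Terminal Networks

Let $f_n$ test whether two given vertices of a complete graph are joined by working links. Evaluation is #P-hard (Valiant, 1979). The family is anchored: if $a_k$ counts connected labeled graphs on $k$ vertices, the number of working states on $v$ vertices is
$$\sum_{k=2}^v\binom{v-2}{k-2}\,a_k\,2^{\binom{v-k}2}.$$

Spare parts are parallel links, and a series connection of two-terminal networks is again a two-terminal network. Hence choosing one of two technologies for each link of a multigraph, under cost and weight limits, so as to meet a two-terminal reliability threshold is $\mathrm{NP}^{\mathrm{PP}}$-complete.

### 5.2 Fault Trees

Consider the family
$$f_n=\bigwedge_{i,j\le n}(x_i\vee z_{ij}\vee y_j),$$
in which every minimal cause of failure involves three components. Fixing the $z_{ij}$ and making the other components fair counts the independent sets of a bipartite graph, which is #P-hard (Provan & Ball, 1983). The number of working states is $\sum_{a,b}\binom na\binom nb2^{n^2-ab}$, so the family is anchored. Its design problem is $\mathrm{NP}^{\mathrm{PP}}$-complete.

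### 5.3 Probabilistic Databases

Fix a Boolean union of conjunctive queries without constants. Take the possible tuples over an $n$-element universe as components, and let $f_n$ be the truth value of the query. Dalvi and Suciu (2012) proved that $\mathrm{Eval}(f)$ is either computable in polynomial time, in which case the query is called safe, or #P-hard.

Theorem 3 transfers their whole classification. The problem $\mathrm{Design}(f)$ is NP-complete for every safe query, and $\mathrm{NP}^{\mathrm{PP}}$-complete under Turing reductions for every unsafe query.

## 6. Conclusions

For series systems with spare parts and two resource limits, the design problem has exactly the power of nondeterminism with an evaluation oracle. This holds for every family of systems, because a single reliability threshold can enforce the exact answers of an adaptive oracle computation. For all-terminal network design, one budget and identical links already give $\mathrm{NP}^{\mathrm{PP}}$-completeness.

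The reductions use large costs and exponentially small gaps in reliability. They do not establish hardness of approximation, and they do not settle network design with unit costs. We also do not know whether Theorem 3 holds for every family with only one limit, or whether its many-one form holds for families that are not anchored.

## Appendix A. Encoding a Circuit in One Equation

For completeness we give the form of the classical subset-sum reduction (Karp, 1972) used above.

**Lemma 8** *Given a Boolean circuit with an acceptance wire, one can construct in polynomial time bits $x_1,\dots,x_J$ that include its wires, positive integers $w_{j,\beta}$ for $\beta\in\{0,1\}$, and an integer $B_0$ with the following properties. A set of pairs $(j,\beta)$ whose sizes sum to $B_0$ contains exactly one pair for each $j$, and setting $x_j=\beta$ gives an accepting computation. Every accepting computation arises in this way.*

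**Proof:** Convert the circuit to NAND gates. The gate $z=\neg(x\wedge y)$ is correct if and only if $x+y+2z+s=3$ for some bit $s$. Introduce one such bit for each gate.

Use one decimal digit for each gate equation and one for the equation saying that the acceptance wire is 1. In these digits, $w_{j,1}$ holds the coefficients of $x_j$, and $w_{j,0}$ holds zeros. Use one further digit for each $j$, in which both $w_{j,0}$ and $w_{j,1}$ hold 1. The target $B_0$ holds the right-hand sides of the equations, and 1 in each of the further digits.

No digit can sum to more than 5, so there are no carries. Reaching $B_0$ is therefore equivalent to choosing one value for each bit and satisfying every equation. ∎
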